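# Comparing Matrix Splitting Relaxations of Quadratic Assignment Problems without Birkhoff's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A splitting of one data matrix into a difference of positive semidefinite matrices yields a semidefinite relaxation of the symmetric quadratic assignment problem. Peng, Zhu, Luo and Toh proved that removing a common positive semidefinite part from the two matrices never enlarges the feasible set of their basic relaxation. Their proof uses Birkhoff's theorem to decompose a doubly stochastic matrix into permutation matrices. We give a short, self-contained proof of the same statement that needs no such decomposition. It lays arcs around a circle to obtain one scalar inequality, and then draws a triangle. We also shorten the comparison of the sum-matrix and one-matrix bounds, under the original assumptions of a scalar diagonal shift and a zero diagonal in the unsplit matrix. Finally, we correct a positivity statement about the one-matrix splitting of a nonnegative matrix.

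**Key words.** Quadratic Assignment Problem, Semidefinite Relaxation, Matrix Splitting, Doubly Stochastic Matrix, Polygon Inequality.

## 1 Introduction

Let $A$ and $B$ be real symmetric $n\times n$ matrices, and let $\Pi$ be the set of permutation matrices. The quadratic assignment problem (QAP), which goes back to Koopmans and Beckmann [6], is

$$\min_{X\in\Pi}\ \mathrm{Tr}(AXBX^T).$$

Exact algorithms for this NP-hard problem depend on lower bounds. These range from inexpensive combinatorial bounds [4] to semidefinite relaxations with matrix variables of order about $n^2$ [13]. The relaxations of [8, 9] lie in between. They write $B=B_1-B_2$ with $B_1,B_2$ positive semidefinite (PSD), and replace each product $XB_iX^T$ by a matrix variable of order $n$.

Peng, Zhu, Luo and Toh [10] studied how the bound depends on the splitting. Their main result, Theorem 2.5, says that removing a common PSD part $R$ from $B_1$ and $B_2$ gives a basic relaxation at least as tight. Splittings with no common part are called non-redundant; a related earlier notion is that of an undominated d.c. decomposition [2]. The proof in [10], which is the only one we know, writes a doubly stochastic matrix as $X=\sum_k\lambda_kX_k$ with $X_k\in\Pi$ by Birkhoff's theorem [1]. It then adds $\sum_k\lambda_kX_kRX_k^T$ to both matrix variables.

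Our main contribution is a proof that dispenses with Birkhoff's theorem. We keep from [10] the idea of adding the same matrix to both variables. However, the constraints only require this matrix to exceed $XRX^T$ by the Gram matrix of a closed polygon with prescribed side lengths. It is therefore enough to check that no side is longer than all the others together. The argument of [10] is also short once Birkhoff's theorem is granted, so the simplification lies in what the proof rests on. Ours uses no matchings, extreme points or induction. It also shows that the added matrix can be obtained from $XRX^T$ and a single triangle.

The ingredients are classical. Laying probabilities end to end is Madow's systematic sampling [7], and computing second moments from tail probabilities is the method of Hoeffding [5]. The polygon inequality for random variables with constant sum is standard in joint mixability [12]. The passage from that inequality to a PSD matrix with a prescribed null vector is due to Ledermann and to Delorme and Poljak [3]; see [11, Theorem 3.4]. We prove what we need from these sources.

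Section 2 contains the complete proof of the main theorem. Section 3 treats two further results of [10], and Section 4 concludes. Theorem and equation numbers from [10] refer to the manuscript dated May 3, 2013.

We write $e$ for the all-ones vector, $E=ee^T$, and $\mathrm{diag}(M)$ for the vector of diagonal entries of $M$. The notation $M\succeq N$ means that $M-N$ is PSD. The set of doubly stochastic matrices is

$$\mathcal D=\{X=(x_{ij})\in\Re^{n\times n}: x_{ij}\ge0,\ Xe=X^Te=e\}.$$

The standard deviation of a random variable $f$ is $\mathrm{sd}(f)$.

## 2 Redundant Matrix Splitting and the Polygon Inequality

We first recall the setting of [9, 10].

**Definition 2.1.** A *PSD splitting* of $B$ is a pair $B_1,B_2\succeq0$ with $B=B_1-B_2$. It is *redundant with matrix* $R$ if $R\neq0$ and $R$, $B_1-R$, $B_2-R$ are all PSD. It is *non-redundant* if no such $R$ exists.

For $X\in\mathcal D$ and symmetric $M$, call a symmetric matrix $Y$ a *lift of $M$ at $X$* if

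$$Y\succeq XMX^T,\qquad \mathrm{diag}(Y)=X\,\mathrm{diag}(M),\qquad Ye=XMe. \tag{1}$$

At a fixed $X$, a lift of $M$ plus a lift of $M'$ is clearly a lift of $M+M'$. The basic relaxation [10, (2)–(3)] is

$$\mu(B_1,B_2)=\min_{Y\in\mathcal Y(B_1,B_2)}\mathrm{Tr}(AY),$$

where

$$\mathcal Y(B_1,B_2)=\{Y_1-Y_2:\ Y_1,Y_2\text{ are lifts of }B_1,B_2\text{ at a common }X\in\mathcal D\}.$$

The conditions $Y_1,Y_2\succeq0$, also listed in [10], follow from (1).

The proof rests on the following inequality.

**Lemma 2.2.** *Let $X\in\mathcal D$ and $v\in\Re^n$. Let*

$$m_i=\sum_jx_{ij}v_j,\qquad \sigma_i=\Big(\sum_jx_{ij}v_j^2-m_i^2\Big)^{1/2}$$

*be the mean and standard deviation of $v$ under the $i$-th row of $X$. Then $\sigma_k\le\sum_{i\ne k}\sigma_i$ for every $k$.*

*Proof.* By reordering the rows and adding a constant to $v$, we may assume $k=1$ and $v\ge0$. For $t\ge0$, put

$$p_i(t)=\sum_{j:\,v_j>t}x_{ij}\in[0,1].$$

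On a circle of circumference one, starting at $0$, lay half-open arcs $J_1(t),\dots,J_n(t)$ of lengths $p_1(t),\dots,p_n(t)$ end to end. The columns of $X$ sum to one, so the total length is the integer $N(t)=\#\{j:v_j>t\}$. Hence every point lies in exactly $N(t)$ arcs.

For a uniformly random point $\omega$ of the circle, define

$$f_i=\int_0^\infty\mathbf 1[\omega\in J_i(t)]\,dt.$$

The arcs change only at the values $v_j$, so this integral is a finite sum. The sum $\sum_if_i=\int_0^\infty N(t)\,dt$ is constant. Moreover, $\mathbb Ef_i=\int_0^\infty p_i(t)\,dt=m_i$, and

$$\mathbb Ef_i^2=\int_0^\infty\!\!\int_0^\infty|J_i(s)\cap J_i(t)|\,ds\,dt\ \le\int_0^\infty\!\!\int_0^\infty p_i(\max\{s,t\})\,ds\,dt=\sum_jx_{ij}v_j^2,$$

where $|\cdot|$ denotes length. Thus $\mathrm{sd}(f_i)\le\sigma_i$. Equality holds for $i=1$, because the arcs $J_1(t)=[0,p_1(t))$ are nested and shrink as $t$ grows. By the triangle inequality,

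$$\sigma_1=\mathrm{sd}(f_1)=\mathrm{sd}(f_2+\dots+f_n)\le\sigma_2+\dots+\sigma_n.\qquad\square$$

We can now prove the main theorem.

**Theorem 2.3** ([10, Theorem 2.5]). *For every PSD splitting $(B_1,B_2)$ that is redundant with matrix $R$,*

$$\mathcal Y(B_1-R,B_2-R)\subseteq\mathcal Y(B_1,B_2).$$

*Proof.* It suffices to show that every $R\succeq0$ has a lift $Y_R$ at every $X\in\mathcal D$. Indeed, adding $Y_R$ to lifts of $B_1-R$ and $B_2-R$ gives lifts of $B_1$ and $B_2$ with the same difference. Since lifts add and every PSD matrix is a sum of matrices $vv^T$, we may assume $R=vv^T$.

Take $m_i$ and $\sigma_i$ from Lemma 2.2. Let $h=\frac12\sum_i\sigma_i$, and let $k\ge1$ be the first index with $\sigma_1+\dots+\sigma_k\ge h$. The three numbers

$$\sum_{i<k}\sigma_i,\qquad\sigma_k,\qquad\sum_{i>k}\sigma_i$$

sum to $2h$. Each is at most $h$: the outer two by the choice of $k$, and the middle one by the lemma. They are therefore the side lengths of a possibly degenerate triangle.

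Going around this triangle and subdividing its first and third sides gives vectors $z_1,\dots,z_n\in\Re^2$ with $\|z_i\|=\sigma_i$ and $\sum_iz_i=0$. Their Gram matrix $Z=(z_i^Tz_j)$ satisfies $Z\succeq0$ and $Ze=0$. Put $Y_R=XRX^T+Z$. Then

$$Y_R\succeq XRX^T,\qquad (Y_R)_{ii}=m_i^2+\sigma_i^2=\sum_jx_{ij}R_{jj},\qquad Y_Re=XRe,$$

so $Y_R$ is a lift of $R$ at $X$. $\square$

The consequence for lower bounds follows at once.

**Corollary 2.4.** *For every PSD splitting $(B_1,B_2)$ of $B$, there is a non-redundant PSD splitting $(B_1',B_2')$ of $B$ such that $\mu(B_1',B_2')\ge\mu(B_1,B_2)$ for every $A$.*

*Proof.* Choose $R$ of maximal trace in the nonempty compact set $\{R:0\preceq R\preceq B_1,\ R\preceq B_2\}$, and put $B_i'=B_i-R$. If this splitting were redundant with matrix $R'$, then $R+R'$ would belong to the set and have larger trace. The inequality is trivial if $R=0$, and follows from Theorem 2.3 otherwise. $\square$

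**Remark 2.5.** Computing a lift requires neither the arcs nor a factorization of $R$. For any $R\succeq0$ and any lift $Y_R$ at $X$, the matrix $Y_R-XRX^T$ is PSD and annihilates $e$. It is thus the Gram matrix of vectors with sum zero and lengths

$$\sigma_i=\big((X\,\mathrm{diag}(R))_i-(XRX^T)_{ii}\big)^{1/2}.$$

Since a lift exists, these numbers satisfy the polygon inequality, and the triangle construction applies to them directly. It gives a lift $XRX^T+Z$ with $\mathrm{Rank}(Z)\le2$, whatever the rank of $R$.

## 3 The One-matrix and Sum-matrix Splittings of Minimal Trace

The results of this section are not needed for Theorem 2.3. Let $n\ge2$, and for $u\in\Re^n$ and $\beta\in\Re$ put

$$M(u,\beta)=ue^T+eu^T+\beta I-B.$$

The minimal trace *sum-matrix splitting* with a scalar diagonal shift [10, (32)] solves

$$\min\{\mathrm{Tr}\,M(u,\beta):M(u,\beta)\succeq0\}. \tag{2}$$

Restricting to $u=\frac\alpha2e$ gives the *one-matrix splitting* [10, (25)], which solves

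$$\min\{\alpha+\beta:\alpha E+\beta I-B\succeq0\}. \tag{3}$$

### 3.1 The sign of the one-matrix coefficient

Theorem 3.2 of [10] asserts that $\alpha>0$ at the optimum of (3) whenever $B$ is entrywise nonnegative. An additional hypothesis is needed, and a short argument identifies it exactly.

**Theorem 3.1.** *Let $B$ be symmetric and entrywise nonnegative, with largest eigenvalue $\lambda$. If $\lambda$ is simple and $\lambda>\max_iB_{ii}$, then every optimal solution of (3) has $\alpha>0$. Otherwise $(\alpha,\beta)=(0,\lambda)$ is optimal.*

*Proof.* For fixed $\alpha$, the least feasible value of $\alpha+\beta$ is $g(\alpha)=\lambda_{\max}(B-\alpha(E-I))$. Every unit vector $y$ with $y^TBy=\lambda$ gives

$$g(\alpha)\ge g(0)+\alpha\big(1-(e^Ty)^2\big). \tag{4}$$

Since $B$ is nonnegative, taking entrywise absolute values produces such a vector $x\ge0$. As $e^Tx\ge1$, we have $g(\alpha)\ge g(0)$ for all $\alpha\le0$.

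Suppose $\lambda$ is simple and exceeds every $B_{ii}$. Then $x$ is not a coordinate vector, so $e^Tx>1$. The derivative of a simple eigenvalue with unit eigenvector $x$, in a symmetric direction $H$, is $x^THx$. Hence $g'(0)=1-(e^Tx)^2<0$, and every minimizer of $g$ is positive.

In the remaining cases, take $y\perp e$ if $\lambda$ is multiple, and take the $i$-th coordinate vector if $\lambda=B_{ii}$. Then (4) gives $g(\alpha)\ge g(0)$ for $\alpha\ge0$ as well. $\square$

**Example 3.2.** Let $B$ be the $4\times4$ adjacency matrix of the two edges $\{1,2\}$ and $\{3,4\}$. Applying (4) to $\frac12(1,1,1,1)^T$ and $\frac12(1,1,-1,-1)^T$ gives $g(\alpha)\ge\max\{1-3\alpha,1+\alpha\}$. The unique optimum of (3) is therefore $(0,1)$, although $B$ is nonzero, nonnegative and has zero diagonal.

### 3.2 Comparison of the lower bounds

For $M(u,\beta)\succeq0$, define

$$\nu(u,\beta)=\min\{2e^TAXu-\mathrm{Tr}(AY):\ X\in\mathcal D,\ Y\text{ is a lift of }M(u,\beta)\text{ at }X\}.$$

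This is the sum-matrix bound [10, (31)], and $\nu(\frac\alpha2e,\beta)$ is the one-matrix bound [10, (30)]. The next statement therefore contains Theorem 3.6 of [10]. The projection and the change of variable in its proof come from that paper. We avoid both the explicit solution of (2) and the second appeal to Birkhoff's theorem made there.

**Theorem 3.3.** *Suppose $A$ has zero diagonal and $(\hat u,\hat\beta)$ solves (2). Then $\nu(\hat u,\hat\beta)\ge\nu(u,\beta)$ for every feasible point $(u,\beta)$ of (2).*

*Proof.* Write $M=M(u,\beta)$, $\hat M=M(\hat u,\hat\beta)$ and $P=I-E/n$. Expanding the product gives

$$PMP=M(u+w,\beta),\qquad w=\frac{e^TMe}{2n^2}\,e-\frac1nMe,$$

so $(u+w,\beta)$ is feasible in (2). Since $\hat M\succeq0$ and $P$ is an orthogonal projection,

$$\mathrm{Tr}(P\hat MP)\le\mathrm{Tr}\,\hat M\le\mathrm{Tr}(PMP).$$

As $Pe=0$, the right side exceeds the left by $(n-1)(\beta-\hat\beta)$. Hence $\gamma=\beta-\hat\beta\ge0$.

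Let $X\in\mathcal D$, and put $d=u-\hat u$ and $L=Xde^T+ed^TX^T+\gamma I$. Then

$$L-X(M-\hat M)X^T=\gamma(I-XX^T)\succeq0,$$

because $\sum_j(\sum_ix_{ij}y_i)^2\le\sum_{i,j}x_{ij}y_i^2=\|y\|^2$ for every $y$. Also,

$$\mathrm{diag}(L)=2Xd+\gamma e=X\,\mathrm{diag}(M-\hat M),\qquad Le=nXd+(e^Td+\gamma)e=X(M-\hat M)e.$$

Thus $L$ is a lift of $M-\hat M$ at $X$. If $Y$ is a lift of $\hat M$ at $X$, then $Y+L$ is a lift of $M$. Since $\mathrm{Tr}A=0$, we have $\mathrm{Tr}(AL)=2e^TAXd$, and so

$$2e^TAXu-\mathrm{Tr}(A(Y+L))=2e^TAX\hat u-\mathrm{Tr}(AY).$$

Every objective value attained for $(\hat u,\hat\beta)$ is therefore also attained for $(u,\beta)$. $\square$

## 4 Conclusions

The redundancy theorem of [10] follows from a polygon inequality for the standard deviations defined by the rows of a doubly stochastic matrix. The only combinatorial fact needed is that consecutive arcs of integer total length cover a circle evenly. The resulting lift is explicit and differs from $XRX^T$ by a matrix of rank at most two.

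Like the original theorem, our statement concerns the basic relaxation. The proof leaves $X$ and $Y_1-Y_2$ unchanged, so it also applies when the same further constraints on these two matrices are added to both models. We make no claim about cuts imposed on $Y_1$ and $Y_2$ separately.

## References

[1] G. Birkhoff. Three observations on linear algebra (in Spanish). *Univ. Nac. Tucumán Revista A*, 5:147–151, 1946.

[2] I. M. Bomze and M. Locatelli. Undominated d.c. decompositions of quadratic functions and applications to branch-and-bound approaches. *Computational Optimization and Applications*, 28:227–245, 2004.

[3] C. Delorme and S. Poljak. Combinatorial properties and the complexity of a max-cut approximation. *European Journal of Combinatorics*, 14:313–333, 1993.

[4] P. Gilmore. Optimal and suboptimal algorithms for the quadratic assignment problem. *SIAM Journal on Applied Mathematics*, 10:305–313, 1962.

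[5] W. Hoeffding. Maßstabinvariante Korrelationstheorie. *Schriften des Mathematischen Instituts und des Instituts für Angewandte Mathematik der Universität Berlin*, 5, 1940.

[6] T. Koopmans and M. Beckmann. Assignment problems and the location of economic activities. *Econometrica*, 25:53–76, 1957.

[7] W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20:333–354, 1949.

[8] H. Mittelmann and J. Peng. Estimating bounds for quadratic assignment problems associated with Hamming and Manhattan distance matrices based on semidefinite programming. *SIAM Journal on Optimization*, 20:3408–3426, 2010.

[9] J. Peng, H. Mittelmann, and X. Li. A new relaxation framework for quadratic assignment problems based on matrix splitting. *Mathematical Programming Computation*, 2:59–77, 2010.

[10] J. Peng, T. Zhu, H. Luo, and K.-C. Toh. Semi-definite programming relaxation of quadratic assignment problems based on nonredundant matrix splitting. Manuscript, May 3, 2013. Journal version: *Computational Optimization and Applications*, doi:10.1007/s10589-014-9663-y.

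[11] J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM Journal on Matrix Analysis and Applications*, 33:1395–1416, 2012. arXiv:1204.1220.

[12] B. Wang and R. Wang. Joint mixability. *Mathematics of Operations Research*, 41:808–826, 2016.

[13] Q. Zhao, S. Karisch, F. Rendl, and H. Wolkowicz. Semidefinite programming relaxations for the quadratic assignment problem. *Journal of Combinatorial Optimization*, 2:71–109, 1998.
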